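# The Dynamic Traveling Repairman Problem with Arbitrary Demand Locations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the heavy traffic behavior of the dynamic traveling repairman problem when nothing is assumed about where demands appear. Demands arrive at Poisson rate $\lambda$ in a convex planar region of area $A$ and are served by $m$ vehicles of unit speed. On-site service times are i.i.d., have positive mean and finite variance, and are not known in advance. Each location may be chosen arbitrarily, with full knowledge of the past. We prove that, as the load $\rho$ tends to one, the smallest average system time that a policy can guarantee is

$$\frac{2}{\sqrt3}\,\frac{\lambda A}{m^2(1-\rho)^2}+O\big((1-\rho)^{-5/3}\big).$$

Demands placed on a triangular lattice are asymptotically the worst. The matching policy rests on an extension of Thue's circle packing theorem from pairs of points to paths. For $2\le k=o(n)$, any $n$ points in the region contain a path through $k$ of them whose average edge is at most $1+o(1)$ times the spacing of the triangular lattice of the same density. The path is built from straight lines drawn through power diagrams with cells of equal area.

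**Key words.** Dynamic routing, traveling repairman problem, heavy traffic, worst-case analysis, power diagrams, circle packing.

## Introduction

The dynamic traveling repairman problem (DTRP) of Bertsimas and van Ryzin [5] is the basic model of vehicle routing under congestion. Its main lesson is geometric. A heavily loaded vehicle has little time for travel, so it must let enough demands accumulate that successive stops are close together. Delay therefore grows like $(1-\rho)^{-2}$, and the constant in front measures how close together the stops can be made.

That constant has been studied for locations drawn independently from a fixed distribution. Several of the intended applications violate this assumption:

1. In repair systems, a machine that is down cannot fail again until it has been fixed.
2. In inventory systems, a site with an open order usually places no second order before the delivery.
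3. In taxi and emergency systems, demand moves over time and may react to the positions of the vehicles.

In the first two examples, new demands avoid the places where others are waiting. This works against the very proximity that a routing policy needs.

A related difficulty appears in [5], Section 4.4, even for uniform arrivals. To analyze the nearest neighbor policy, the authors assume that a step taken with $N$ demands present has mean length at most $\gamma\sqrt{A/N}$. This leads to a system time of at most $\gamma^2\lambda A/(1-\rho)^2$. They have no analytical value for $\gamma$, because the waiting demands need not be uniformly distributed. We ask for the best value that *any* policy can secure, *wherever* the demands are. The answer is

$$\gamma=(4/3)^{1/4}\approx1.0746,\qquad \gamma^2=2/\sqrt3\approx 1.155,$$

and $\gamma$ denotes this number from now on.

Specifically, keep the Poisson arrivals and i.i.d. service times of the DTRP, allow $m$ vehicles, and let each location depend arbitrarily on the past. We prove that the best guaranteed system time in a convex planar region is asymptotic to $\gamma^2\lambda A/(m^2(1-\rho)^2)$. We give a policy that achieves this against every way of choosing the locations, and one way of choosing them that forces it on every policy. We know of no other planar version of the DTRP whose optimal heavy traffic constant has been found in closed form.

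For independent locations, Bertsimas and van Ryzin [6, 7] extended their bounds to several vehicles and to general densities. In the uniform case they obtained the constant $\beta^2/2$, where $\beta\approx0.712$ is the numerically estimated constant of the random traveling salesman problem (TSP). Pavone, Frazzoli and Bullo [16] gave adaptive policies with the same constant. Cachon, Cetin and Yu [10] recently found the order of the optimal delay when demands can be served from a distance. For adversarial input, Blum et al. [9] showed that no bounded competitive ratio is possible, and Hauptmeier, Krumke and Rambau [14] bounded flow times under a load condition instead.

The best guarantee for arbitrary locations that we can extract from the literature comes from inserting a worst-case tour bound into the TSP policy of [5]. Few [13] proved that $n$ points in the unit square have a tour of length $\sqrt{2n}+O(1)$, and Karloff [15] lowered the coefficient to $1.392$. For one vehicle in a square this gives the constant $1.94$. The triangular lattice shows that the coefficient is at least $\gamma$ (Fejes Tóth [12], Few [13]). Whether the lattice is the worst case is a long-standing question; see Balogh, Clemen and Dumitrescu [4].

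Our approach avoids that question. A dynamic policy need not visit all waiting demands at once, so it can select a cheap part of them. We prove that the lattice is asymptotically the worst case for the shortest path through $k$ of $n$ points, whenever $2\le k=o(n)$. The case $k=2$ is Thue's theorem on the densest packing of circles (see [17]). Such partial paths have been studied for random points by Aldous and Krikun [1] and by Blanchard, Jacquillat and Jaillet [8].

The proof combines known tools. Following a line through a Voronoi diagram to obtain a path goes back to Dobkin, Friedman and Supowit [11]; see also [3]. Diagrams with prescribed cell areas are due to Aurenhammer, Hoffmann and Aronov [2]. The honeycomb inequality for convex cells is due to Fejes Tóth [17]. The new step is to follow a random line through a diagram with *equal* areas. The honeycomb inequality then bounds the number of stops from below, the divergence theorem bounds the distance from above, and the ratio of the two bounds is exactly the lattice spacing.

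Section 1 collects the results we use, and Section 2 defines the model. Section 3 proves the lower bound. Section 4 proves the geometric theorem and analyzes the policy. Section 5 records what remains open.

## 1 Geometric and Queueing Background

### Waiting in a GI/G/1 Queue

Suppose interarrival times have mean $\bar a$ and variance $\sigma_a^2$, and service times have mean $\bar b<\bar a$ and variance $\sigma_b^2$. If the queue starts empty, the expected wait of every customer is at most its steady state value. By Kingman's bound (see [5], Section 1), that value is at most

$$\frac{\sigma_a^2+\sigma_b^2}{2(\bar a-\bar b)}. \tag{1}$$

Shortening service times cannot increase any wait, by Lindley's recursion.

### Doob's Inequality

If $Y$ is a square integrable martingale on $[0,w]$, in discrete time or with right-continuous paths, then

$$E\sup_{r\le w}|Y_r|\le 2\,(EY_w^2)^{1/2}. \tag{2}$$

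### Crofton's Formula

Describe a line $\ell$ by its direction in $[0,\pi)$ and its signed distance from the origin, and let $d\ell$ be Lebesgue measure in these coordinates. The lines meeting a compact convex set have measure equal to its perimeter. The lines meeting a segment have measure twice its length [18].

### The Perimeter of a Polygon

A convex polygon with $r$ corners and area $a$ has perimeter at least $p(r)\sqrt a$, where $p(r)=2\sqrt{r\tan(\pi/r)}$ (see [17]). We have $p(6)=4/\gamma=3.7224\ldots$ and

$$p(r)\ \ge\ \frac4\gamma-0.06\,(r-6)\qquad\text{for all integers } r\ge3. \tag{3}$$

For $r=3,4,5,7,8$ this follows from the values $p(r)\approx4.559,\ 4,\ 3.812,\ 3.672,\ 3.641$. For $r\ge9$ it follows from $p(r)>2\sqrt\pi>3.544$.

### Power Diagrams with Equal Areas

Let $\Pi$ be a convex polygon of area $B$ and let $x_1,\dots,x_n$ be distinct points. By [2], there are real numbers $\omega_1,\dots,\omega_n$ such that each of the cells

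$$C_i=\{z\in\Pi:\ \langle z,x_i\rangle-\omega_i\ge\langle z,x_j\rangle-\omega_j\ \text{ for all } j\} \tag{4}$$

has area $B/n$. The cells are convex polygons with disjoint interiors, and they cover $\Pi$. The point $x_i$ need not lie in $C_i$.

### Tours and Lattices

By Few's bound [13], any $n\ge1$ points in a planar set of diameter $D$ lie on a closed tour of length at most

$$5D\sqrt n. \tag{5}$$

The triangular lattice of spacing $\delta$ has $\gamma^2/\delta^2$ points per unit area. Averaging over its translates shows that a region of area $A$ contains

$$\lceil\gamma^2A/\delta^2\rceil\ \text{ points at mutual distances at least }\delta. \tag{6}$$

Finally, take a closed tour of length $L$ through $\kappa$ points, and let $r\le\kappa$. Averaging over the $\kappa$ starting points shows that the tour contains a path through $r$ of the points of length at most

$$(r-1)L/\kappa. \tag{7}$$

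## 2 Problem Definition and Notation

Let $\mathcal A$ be a compact convex planar region with area $A>0$ and diameter $D$. It contains $m$ vehicles that move at speed at most one. The system starts empty. Demands arrive at the times $t_1<t_2<\cdots$ of a Poisson process of rate $\lambda$, and $Z(t)$ counts the arrivals up to time $t$.

A demand is served, without interruption, by one vehicle standing at its location. A vehicle serves one demand at a time. The $j$th service to begin lasts $s_j$. The $s_j$ are i.i.d. and independent of the arrival process, with mean $\bar s>0$ and variance $\sigma^2<\infty$. Simultaneous events are listed in an order compatible with cause and effect, arrivals first. We write $Q(t)$ for the number of demands that have arrived and whose service has not begun.

A *location rule* $\xi$ chooses the position in $\mathcal A$ of each demand when it arrives. A *policy* $\pi$ controls the vehicles, and may let them wait or change course at any time. Both may randomize, and both may use the model parameters and everything that has happened so far. Neither observes a service time before it has elapsed. Independent uniform locations are one example of a rule.

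Let $T_i$ be the time from the arrival of demand $i$ to the end of its service. Define

$$T(\pi,\xi)=\limsup_{I\to\infty}\frac1I\sum_{i=1}^I E\,T_i,\qquad T^*=\inf_\pi\ \sup_\xi\ T(\pi,\xi).$$

The load is $\rho=\lambda\bar s/m<1$. We put

$$\varepsilon=1-\rho,\qquad \Delta=\frac m\lambda-\bar s=\frac{m\varepsilon}{\lambda}.$$

Thus $\Delta$ is the travel time available per demand. Our aim is to show that $T^*$ is asymptotic to

$$\frac{\gamma^2A}{\lambda\Delta^2}=\frac2{\sqrt3}\,\frac{\lambda A}{m^2(1-\rho)^2}.$$

Heavy traffic means that $\lambda\uparrow m/\bar s$ while $\mathcal A$, $m$ and the service distribution are fixed. Then $\Delta$ has the order of $\varepsilon$. Implied constants depend only on $\mathcal A$, $m$, $\bar s$ and $\sigma$. In Sections 4.1 and 4.2 they depend only on $\mathcal A$.

## 3 A Lower Bound for All Policies

We place the demands on a lattice whose spacing slightly exceeds the available travel time. As long as some site is free, the vehicles fall behind. The queue must therefore grow until it nearly fills the lattice.

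### 3.1 The Lattice Rule

Set $\delta=(1+\varepsilon^{1/3})\Delta$. By (6), we can fix $M=\lceil\gamma^2A/\delta^2\rceil$ sites in $\mathcal A$ at mutual distances at least $\delta$. Let $K=M-m$, which is positive for small $\varepsilon$.

Call a site *blocked* if a demand is waiting there, or if it is the site of the latest service begun by some vehicle. The rule $\xi^*$ sends each new demand to an unblocked site, chosen uniformly at random. If every site is blocked, it sends the demand to an arbitrary site, and we call that demand an *excess* demand. The sites behave much like machines that cannot fail while they are down.

The rule has two properties.

(a) *A demand that arrives when $Q<K$ is not an excess demand.* At most $Q+m<M$ sites are then blocked.

(b) *If a vehicle serves two demands consecutively at the same site, the one that arrived later is an excess demand.* Suppose $i$ is served just before $i'$. If $i$ arrived later, then $i'$ was already waiting at the site. If $i'$ arrived later, then at that moment $i$ was either waiting or was the latest service begun by the vehicle. In every case the site was blocked.

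### 3.2 A Heavy Traffic Lower Bound

Fix any policy and use the rule $\xi^*$. Define

$$\mu=\lambda-\frac m{\bar s+\delta}=\frac{\lambda(\delta-\Delta)}{\bar s+\delta}>0,\qquad w=\frac K\mu,$$

and fix a time $t\ge w$.

Two random variables control the fluctuations before $t$. The first is

$$G=\sup_{0\le r\le w}|Z(t)-Z(t-r)-\lambda r|.$$

The second, $F$, is the largest value of $|\sum(s_j-\bar s)|$ over blocks of consecutive positive indices $j$ in the range $Z(t-w)-K<j\le Z(t)$. We apply (2) to the reversed Poisson process for $G$. For $F$, we condition on the arrivals and write each block sum as a difference of two partial sums. This gives

$$EG\le2\sqrt{\lambda w},\qquad EF\le4\sigma\sqrt{K+\lambda w}. \tag{8}$$

Suppose that $Q(t)<K$. We choose a starting point, at a time $u\in[t-w,t]$, and let $q$ be the value of $Q$ there.

- If $Q\ge K$ at time $t-w$ or after some event in $(t-w,t]$, start just after the last event up to time $t$ that takes $Q$ from $K$ to $K-1$. Then $q=K-1$.
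- Otherwise start at $u=t-w$.

In both cases $Q<K$ from the starting point until $t$, and

$$q+\mu(t-u)\ge K-1. \tag{9}$$

Let $a$ demands arrive and $b$ services begin between the starting point and $t$. Then $Q(t)=q+a-b$ and $a\ge\lambda(t-u)-G$. We bound $b$ by adding up the time spent by the vehicles.

*Travel.* The $b$ services include at least $b-m$ pairs performed consecutively by the same vehicle. By (a), no excess demand arrives between the starting point and $t$. By (b), a pair at a common site must therefore consist of two of the $q$ demands that were waiting at the starting point. Different pairs have different second members, so there are at most $q<K$ such pairs. Every other pair requires a trip of length at least $\delta$. The travel time is thus at least $\delta(b-m-K)$.

*Service.* The $b$ services have consecutive indices beginning with $Z(u)-q+1$, and these lie in the range that defines $F$. Their durations sum to at least $b\bar s-F$, and each is at most $\bar s+F$. All but at most $m$ of them end by time $t$. The on-site time is thus at least $b\bar s-F-m(\bar s+F)$.

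Travel and service together take at most $m(t-u)$. Hence

$$b\le\frac{m(t-u)}{\bar s+\delta}+m+\frac{(m+1)F+\delta K}{\bar s}.$$

Substituting in $Q(t)=q+a-b$ and using (9), we obtain

$$\min\{Q(t),K\}\ \ge\ K-1-m-G-\frac{(m+1)F+\delta K}{\bar s}. \tag{10}$$

This inequality also holds, trivially, when $Q(t)\ge K$.

Now $K=\gamma^2A/\Delta^2+O(\varepsilon^{-5/3})$ and $\delta K=O(\varepsilon^{-1})$. Also $\mu$ has order $\varepsilon^{4/3}$, so $w=O(\varepsilon^{-10/3})$. Taking expectations in (10) and using (8) gives

$$E\min\{Q(t),K\}\ \ge\ \frac{\gamma^2A}{\Delta^2}-O(\varepsilon^{-5/3})\qquad\text{for all } t\ge w. \tag{11}$$

To pass to system times, observe that

$$\sum_{i=1}^I T_i\ \ge\int_0^{t_I}Q(t)\,dt\ \ge\int_0^{I/\lambda}\min\{Q(t),K\}\,dt-K\,|t_I-I/\lambda|.$$

The last term has expectation at most $K\sqrt I/\lambda$. Dividing by $I$ and letting $I\to\infty$ proves the following.

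**Theorem 1** *As $\rho\to1$, uniformly over all policies $\pi$,*

$$T(\pi,\xi^*)\ \ge\ \frac2{\sqrt3}\,\frac{\lambda A}{m^2(1-\rho)^2}-O\big((1-\rho)^{-5/3}\big).$$

## 4 An Asymptotically Optimal Policy

To match Theorem 1, a vehicle must find in *every* configuration a route as economical as those of the lattice. The route must contain many demands, so that the trip to its beginning is negligible. It must also contain only a small fraction of them, so that the queue stays dense. We construct such routes and then turn them into a policy.

Throughout, a path visits each demand at most once. Different demands may share a location.

### 4.1 Paths from Straight Lines

Let $x_1,\dots,x_n$ be points of $\mathcal A$, assumed distinct for now.

We first enclose $\mathcal A$ in a polygon. Let $v=\lceil\sqrt n\rceil+3$, and let $\Pi$ be bounded by supporting lines of $\mathcal A$ with $v$ equally spaced outer normals. Between consecutive contact points at distance $y$, the polygon extends beyond the chord by a triangle with apex angle $\pi-2\pi/v$. This triangle has area at most $\frac14y^2\tan(\pi/v)$, and its other two sides total at most $y/\cos(\pi/v)$. The chords form a polygon inscribed in $\mathcal A$. Hence the area $B$ and perimeter $P$ of $\Pi$ satisfy

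$$A\le B\le A+O(n^{-1/2}),\qquad P=O(1). \tag{12}$$

Divide $\Pi$ into the equal-area cells (4). Almost every line $\ell$ that meets $\Pi$ avoids all corners of the cells. It then crosses a sequence of cells $C_{i_1},\dots,C_{i_\kappa}$, passing from each to the next through a common boundary segment. The cells are convex, so none is entered twice. Therefore $x_{i_1},\dots,x_{i_\kappa}$ is a path. Let $\kappa(\ell)$ be its number of points and $L(\ell)$ its length. All integrals in $\ell$ below are over the lines meeting $\Pi$.

**The length of the path.** Let $e_{ij}$ be the length of $C_i\cap C_j$, and let $\mathbf n$ denote outer unit normals. If $e_{ij}>0$, then (4) shows that the outer normal of $C_i$ along this segment is $(x_j-x_i)/|x_j-x_i|$.

The divergence theorem for a constant field gives $\int_{\partial C_i}\langle x_i,\mathbf n\rangle=0$. Sum this over $i$. The two sides of the segment $C_i\cap C_j$ together contribute $-e_{ij}|x_i-x_j|$. Hence

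$$\sum_{i<j}e_{ij}\,|x_i-x_j|=\sum_i\int_{\partial C_i\cap\partial\Pi}\langle x_i,\mathbf n\rangle\ \le\int_{\partial\Pi}\langle z,\mathbf n\rangle=2B.$$

The inequality holds because $\Pi$ is convex and contains $x_i$, so that $\langle x_i-z,\mathbf n\rangle\le0$ at boundary points $z$.

The path uses the edge $x_ix_j$ exactly when $\ell$ crosses $C_i\cap C_j$. By Crofton's formula,

$$\int L(\ell)\,d\ell=2\sum_{i<j}e_{ij}\,|x_i-x_j|\ \le\ 4B. \tag{13}$$

**The number of points.** By Crofton's formula again, $\int\kappa(\ell)\,d\ell$ is the sum of the perimeters of the cells. We bound it by Fejes Tóth's honeycomb argument.

Let $C_i$ have $r_i$ corners. Consider a point where $c\ge1$ cells have a corner. If it is not a vertex of $\Pi$, the angles of these corners total either $2\pi$, with $c\ge3$, or $\pi$, with $c\ge2$. In both cases they total at most $2\pi c/3$. At a vertex of $\Pi$ they total less than $\pi$, which is at most $2\pi c/3+\pi/3$. Adding all the angles,

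$$\sum_i(r_i-2)\pi\le\frac{2\pi}3\sum_ir_i+\frac{\pi v}3,\qquad\text{that is,}\qquad\sum_ir_i\le6n+v.$$

Every cell has area $B/n$, so (3) yields

$$\int\kappa(\ell)\,d\ell\ \ge\sqrt{\frac Bn}\,\Big(\frac{4n}\gamma-0.06\,v\Big)\ \ge\ \frac4\gamma\sqrt{nB}\,\Big(1-\frac v{60n}\Big). \tag{14}$$

This is where equal areas are needed. Ordinary Voronoi cells satisfy (13), but their total perimeter can be far smaller than (14).

**Choosing the line.** To favor paths with many points, charge each path a fee $f\in[0,1]$. The lines meeting $\Pi$ have measure $P$. By (13) and (14), some line satisfies

$$\frac{L(\ell)+f}{\kappa(\ell)}\ \le\ \frac{\int(L+f)\,d\ell}{\int\kappa\,d\ell}\ \le\ \gamma\sqrt{\frac Bn}\cdot\frac{1+fP/(4B)}{1-v/(60n)}.$$

Now use (12) and $v\le5\sqrt n$. If some points coincide, perturb them within $\mathcal A$ and pass to the limit, which is possible because there are only finitely many paths. We have proved the following.

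**Lemma 1** *There is a constant $c_1$, depending only on $\mathcal A$, with the following property. For every $n\ge1$ and $f\in[0,1]$, any $n$ points of $\mathcal A$ contain a path whose number of points $\kappa\ge1$ and length $L$ satisfy*

$$L+f\ \le\ \kappa\,\gamma\sqrt{A/n}\,\big(1+c_1(f+n^{-1/2})\big).$$

### 4.2 Paths Through a Prescribed Number of Points

Let $\Lambda_k(n)$ be the supremum, over all placements of $n$ points in $\mathcal A$, of the length of the shortest path through $k$ of them. Taking $\delta=\gamma\sqrt{A/n}$ in (6) gives

$$\Lambda_k(n)\ge(k-1)\,\gamma\sqrt{A/n}.$$

For an upper bound, suppose first that $n^{5/6}\le k\le n/2$. Put $f=n^{-1/6}$ and

$$d=\gamma\sqrt{\frac A{n-k}}\,\Big(1+c_1\big(f+(n-k)^{-1/2}\big)\Big)=\gamma\sqrt{\frac An}\,\Big(1+O\big(n^{-1/6}+k/n\big)\Big).$$

Apply Lemma 1, remove the points of the path, and repeat until at least $k$ points have been removed. Each application is to more than $n-k$ points. Each path obtained therefore satisfies $L+f\le\kappa d$.

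Suppose that the last path has $\kappa$ points and only $r$ of them are needed. Close it into a tour of length at most $\kappa d+D$. By (7), that tour contains a path through $r$ points of length at most $rd+D$, and we keep this path instead. We now have some number $J$ of disjoint paths that contain exactly $k$ points. Their total length is at most

$$kd-(J-1)f+D.$$

It remains to join them. Regard a one-point path as an edge of length zero with two ends. By (5), the $2J$ ends lie on a closed tour $H$ of length at most $5D\sqrt{2J}$. Form the multigraph consisting of the paths, the tour $H$, and a second copy of every other edge of $H$. Each end has degree four and every other vertex has degree two. The multigraph is connected, so it has an Euler circuit. Shortcutting the circuit gives a closed tour through the $k$ points of length at most

$$kd+D+f+\big(10D\sqrt{2J}-Jf\big)\ \le\ kd+D+f+\frac{50D^2}{f}.$$

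The fees have paid for the connections, up to a term $O(n^{1/6})$. Since $k/\sqrt n\ge n^{1/3}$, the tour has length at most

$$k\,\gamma\sqrt{A/n}\,\Big(1+O\big(n^{-1/6}+k/n\big)\Big). \tag{15}$$

Applying (7) to this tour gives a path through the $k$ points, with the factor $k$ in (15) replaced by $k-1$.

For $k<n^{5/6}$ and large $n$, construct the tour (15) through $\lceil n^{5/6}\rceil$ points and apply (7) with $r=k$. If $k>n/2$, or if $n$ is bounded, (5) and (7) give $\Lambda_k(n)\le5D(k-1)/\sqrt n$. In these last cases $n^{-1/6}+k/n$ is bounded away from zero, so the estimate is absorbed in the error term. This establishes our geometric result.

**Theorem 2** *Let $\mathcal A$ be a compact convex planar region of area $A>0$. There is a constant $c_2$, depending only on $\mathcal A$, such that for all $2\le k\le n$,*

$$1\ \le\ \frac{\Lambda_k(n)}{(k-1)\,(4/3)^{1/4}\sqrt{A/n}}\ \le\ 1+c_2\Big(n^{-1/6}+\frac kn\Big).$$

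*In particular, the triangular lattice is asymptotically the worst placement whenever $k=o(n)$.*

### 4.3 The LINE Policy

The policy has one parameter, a large integer $n$. Put $k=\lceil n^{5/6}\rceil$.

1. Arriving demands join a *pool*.
2. Whenever the pool reaches $n$ demands, remove a *set* of $k$. It consists of the oldest demand in the pool and $k-1$ others, on a path constructed as in Section 4.2.
3. Assign the sets to the vehicles in cyclic order. Each vehicle serves its sets first come, first served. Within a set it visits the oldest demand and then follows the path.

The TSP policy of [5] also queues sets of demands, but it empties its pool each time. LINE keeps a large reserve from which to choose.

By Theorem 2, the travel for one set is at most $2D+\Lambda_{k-1}(n-1)$. For a constant $c_3$ depending only on $\mathcal A$, this is at most

$$g=k\,\gamma\sqrt{A/n}\,\big(1+c_3n^{-1/6}\big). \tag{16}$$

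This bound holds for every location rule, and it is all we need to know about the locations.

Set $j$ is formed at arrival number $n+(j-1)k$. A given vehicle therefore receives sets at i.i.d. intervals with mean $mk/\lambda$ and variance $mk/\lambda^2$. Whether that vehicle performs the $j$th service is decided without knowledge of $s_j,s_{j+1},\dots$. Conditionally on the arrival process, its successive on-site times are therefore i.i.d. with the original distribution.

Replace the travel time of each set by $g$, which can only increase the waits. The sets of one vehicle then form a $GI/G/1$ queue whose service time has mean $g+k\bar s$ and variance $k\sigma^2$. If $g/k<\Delta$, then (1) bounds the expected wait of every set by

$$W=\frac{m/\lambda^2+\sigma^2}{2(\Delta-g/k)}. \tag{17}$$

Next we account for the time spent in the pool. A demand finds at most $n-1$ older demands there, and every set removes the oldest. So it leaves the pool in one of the next $n$ sets. Demands $1,\dots,I$ have therefore all left by arrival number $I'=I+n(k+1)$.

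The pool never holds more than $n$ demands, so their total time in it is at most $n\,t_{I'}$. They belong to the sets formed by that arrival, whose number is deterministic and at most $I'/k$. Each of these sets has $k$ members, and is completed on average within $W+g+k\bar s$ of being formed. Consequently

$$\sum_{i=1}^IE\,T_i\ \le\ I'\Big(\frac n\lambda+W+g+k\bar s\Big),$$

and for every rule $\xi$,

$$T(\mathrm{LINE},\xi)\ \le\ \frac n\lambda+W+g+k\bar s. \tag{18}$$

Since $g/k\to0$ as $n\to\infty$, the policy can be made stable at every load $\rho<1$.

In heavy traffic, take

$$n=\Big\lceil\frac{\gamma^2A}{\Delta^2}\,\big(1+c\,\varepsilon^{1/3}\big)^2\Big\rceil,$$

where $c>0$ is a constant. Because $n\ge\gamma^2A/\Delta^2$, we have $c_3n^{-1/6}\le c_4\varepsilon^{1/3}$ for a constant $c_4$ that does not depend on $c$. Choose $c=c_4+2$. For small $\varepsilon$, (16) gives

$$\frac gk\ \le\ \Delta\,\frac{1+c_4\varepsilon^{1/3}}{1+(c_4+2)\,\varepsilon^{1/3}}\ \le\ \Delta\,\big(1-\varepsilon^{1/3}\big).$$

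Then $W=O(\varepsilon^{-4/3})$ by (17). Also $g+k\bar s\le k(\Delta+\bar s)=O(\varepsilon^{-5/3})$, and $n=\gamma^2A/\Delta^2+O(\varepsilon^{-5/3})$. Substituting in (18), we find

$$\sup_\xi T(\mathrm{LINE},\xi)\ \le\ \frac{\gamma^2A}{\lambda\Delta^2}+O(\varepsilon^{-5/3}).$$

Together with Theorem 1, this proves the main result.

**Theorem 3** *In the model of Section 2, fix the region, the number of vehicles and the service distribution. As $\rho\to1$,*

$$T^*=\frac2{\sqrt3}\,\frac{\lambda A}{m^2(1-\rho)^2}+O\big((1-\rho)^{-5/3}\big).$$

*The LINE policy achieves at most this value against every location rule, and the rule $\xi^*$ forces at least this value on every policy, in both cases up to the stated error.*

The leading term does not depend on the shape of the region or on the variance of the service times. Since $\xi^*$ is the same for all policies, knowing the rule in advance would not improve the worst case to leading order. LINE also never solves a TSP to optimality. It needs only equal-area diagrams, a search over the finitely many ways a line can cross a diagram, and Few's elementary tours.

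## 5 Concluding Remarks

We have found the exact heavy traffic constant of the DTRP when locations may depend arbitrarily on the past. It equals $2/\sqrt3$, the number of points per unit area in the densest planar arrangement with unit spacing. The intuition of [5] was that stability requires a queue dense enough for neighboring demands to be within the available travel time. In the worst case this intuition is exact, with the triangular lattice in the role of the uniform sample.

Dependence between locations has a substantial cost. With the numerical value of $\beta$, the constant $2/\sqrt3$ is about $4.6$ times the value $\beta^2/2$ achievable for independent uniform demands. A fleet sized under the independence assumption can therefore face much longer delays when new demands avoid the waiting ones.

The result has limits. The error term is smaller than the leading term only by a factor of order $(1-\rho)^{1/3}$, and we have not tried to tune the policy for moderate loads. We do not determine the optimal constant for independent locations, and we prove no upper bound for the nearest neighbor policy. Theorem 2 is sharp only for $k=o(n)$, so it leaves open the classical question about tours through all $n$ points.

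Two variants of the model seem worth pursuing. In one, the locations are arbitrary but fixed in advance, so they cannot react to the vehicles. In the other, the policy learns each service time on arrival. LINE keeps its guarantee in both, but our lower bound argument applies to neither.

## References

[1] Aldous, D. and M. Krikun (2006), "Percolating Paths Through Random Points", ALEA, 1, 89–109.

[2] Aurenhammer, F., F. Hoffmann and B. Aronov (1998), "Minkowski-Type Theorems and Least-Squares Clustering", Algorithmica, 20, 61–76.

[3] Baccelli, F., K. Tchoumatchenko and S. Zuyev (2000), "Markov Paths on the Poisson–Delaunay Graph with Applications to Routing in Mobile Networks", Adv. Appl. Prob., 32, 1–18.

[4] Balogh, J., F.C. Clemen and A. Dumitrescu (2024), "On a Traveling Salesman Problem for Points in the Unit Cube", arXiv:2310.02839.

[5] Bertsimas, D. and G. van Ryzin (1989), "The Dynamic Traveling Repairman Problem", MIT Sloan School Working Paper No. 3036-89-MS. A revised version appeared in Oper. Res., 39 (1991), 601–615.

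[6] Bertsimas, D. and G. van Ryzin (1993), "Stochastic and Dynamic Vehicle Routing in the Euclidean Plane with Multiple Capacitated Vehicles", Oper. Res., 41, 60–76.

[7] Bertsimas, D. and G. van Ryzin (1993), "Stochastic and Dynamic Vehicle Routing with General Demand and Interarrival Time Distributions", Adv. Appl. Prob., 25, 947–978.

[8] Blanchard, M., A. Jacquillat and P. Jaillet (2022), "Probabilistic Bounds on the $k$-Traveling Salesman Problem and the Traveling Repairman Problem", arXiv:2211.11063.

[9] Blum, A., P. Chalasani, D. Coppersmith, B. Pulleyblank, P. Raghavan and M. Sudan (1994), "On the Minimum Latency Problem", arXiv:math/9409223.

[10] Cachon, G.P., B. Cetin and S.H. Yu (2026), "Service Location Flexibility in Dynamic Vehicle Routing", arXiv:2611.31596.

[11] Dobkin, D.P., S.J. Friedman and K.J. Supowit (1990), "Delaunay Graphs Are Almost as Good as Complete Graphs", Discrete Comput. Geom., 5, 399–407.

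[12] Fejes Tóth, L. (1940), "Über einen geometrischen Satz", Math. Z., 46, 83–85.

[13] Few, L. (1955), "The Shortest Path and the Shortest Road Through $n$ Points", Mathematika, 2, 141–144.

[14] Hauptmeier, D., S.O. Krumke and J. Rambau (2000), "The Online Dial-a-Ride Problem under Reasonable Load", Lecture Notes in Computer Science, 1767, 125–136.

[15] Karloff, H.J. (1989), "How Long Can a Euclidean Traveling Salesman Tour Be?", SIAM J. Discrete Math., 2, 91–99.

[16] Pavone, M., E. Frazzoli and F. Bullo (2011), "Adaptive and Distributed Algorithms for Vehicle Routing in a Stochastic and Dynamic Environment", IEEE Trans. Automat. Control, 56, 1259–1274.

[17] Fejes Tóth, L. (1964), Regular Figures, Pergamon Press, Oxford.

[18] Santaló, L.A. (1976), Integral Geometry and Geometric Probability, Addison-Wesley, Reading, Mass.
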